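# The Optimal Trade-off between Width and Activated Neurons via Finite Propagation Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shifted ReLU network can be very wide while only a few neurons fire on each input. We determine how much the silent neurons help in approximating polynomials on the sphere $\mathbb S^{d-1}$. Consider two-layer networks with unrestricted weights and $m$ neurons, of which $k$ fire on average. For unit-norm polynomials of degree $c\ge2$, and $k$ up to a constant fraction of $d^{c-1}$, the optimal squared error is
$$\Theta\Big(\min\Big\{1,\ \frac{d^{c-1}}{k\log^c(em/k)}\Big\}\Big).$$
This holds in the worst case up to width $\exp(d^{1/2-\delta})$, and for a random polynomial up to width $\exp(d^{1-1/c-\delta})$. A random polynomial can be approximated with constantly many activated neurons at width $\exp(\Theta(d^{1-1/c}))$, and no earlier.

## 1 Introduction

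A ReLU neuron that does not fire contributes nothing to the prediction or to the gradient. Several fast training algorithms exploit this. They raise the activation threshold until few neurons fire, and use a data structure to find those neurons [SYZ21, ALS+22, QSY23]. The arithmetic per example is then governed by the number $k$ of activated neurons rather than by the width $m$.

Daniely [Dan20] showed that SGD learns even polynomials of bounded degree and coefficient norm $M$ with $\widetilde O(M^2/(d\epsilon^2))$ ordinary ReLU neurons, when inputs are uniform on the sphere. Qin, Song and Yang [QSY23] aim to keep this near-optimal width while only $m^{4/5}$ neurons fire. At near-optimal width there are few neurons to spare, so this asks silent neurons to do the work of activated ones. It raises a question that comes before any training algorithm:

<p align="center"><i>At what rate can width be exchanged for activated neurons?</i></p>

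We find the rate up to constant factors.

- Making a network $m/k$ times wider than its fire set saves a factor $\log^c(em/k)$ in activated neurons. We give a construction that achieves this for every polynomial of degree $c$.
- No choice of weights saves more. The lower bound assumes nothing about weight norms and loses no logarithmic factor.

### 1.1 Our Results

Throughout, $x$ is uniform on $\mathbb S^{d-1}$ and $\|f\|^2=\mathbb E f(x)^2$. We use the architecture of [QSY23] with arbitrary weights.

**Definition 1.1 (Sparsely activated network).** Fix $b_0>0$ and let $\sigma_{b_0}(t)=\max\{0,t-b_0\}$. For reals $1\le k\le m$, let $\mathcal F(m,k)$ be the set of functions
$$f(x)=\sum_r a_r\sigma_{b_0}(\langle w_r,x\rangle),\qquad a_r\in\mathbb R,\quad w_r\in\mathbb R^d,$$
that have at most $m$ terms and satisfy $\sum_r\Pr[\langle w_r,x\rangle>b_0]\le k$. We write
$$\mathrm{err}(P):=\inf_{f\in\mathcal F(m,k)}\|f-P\|^2,\qquad \Lambda:=\ln(em/k).$$

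**Definition 1.2 (Worst-case and typical error).** Let $\mathrm{err}_{\max}$ be the supremum of $\mathrm{err}(P)$ over polynomials of degree at most $c$ with $\|P\|\le1$. Let $\mathrm{err}_{\rm avg}$ be the mean of $\mathrm{err}(P)$ over a uniformly random unit-norm spherical harmonic of degree $c$.

**Theorem 1.3 (Main theorem).** *For every integer $c\ge2$ there is $\gamma>0$ with the following property. Suppose that*

- *$\delta>0$ is a constant and $d$ is sufficiently large,*
- *$1\le k\le\min\{m,\gamma d^{c-1}\}$,*
- *$\mathcal E:=\min\{1,\ d^{c-1}/(k\Lambda^c)\}$.*

*Then, with implied constants that depend only on $c$ and $\delta$,*

- *$\mathrm{err}_{\max}=\Theta(\mathcal E)$ whenever $\Lambda\le d^{1/2-\delta}$,*
- *$\mathrm{err}_{\rm avg}=\Theta(\mathcal E)$ whenever $\Lambda\le d^{1-1/c-\delta}$.*

A unit-norm harmonic of degree $c$ has coefficient norm $M=\Theta(d^{c/2})$. Within the range of the theorem, a small $L^2$ error $\epsilon$ therefore takes $k=\Theta(M^2/(d\epsilon^2\Lambda^c))$ activated neurons. This is Daniely's width divided by $\Lambda^c$.

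**Corollary 1.4 (Three regimes).** *Fix $c\ge2$ and $\epsilon\in(0,1)$, and let $d\to\infty$.*

1. *If $m=d^a$ for a constant $a>c-1$, the least $k$ with $\mathrm{err}_{\max}\le\epsilon$ is $\Theta(d^{c-1}/\log^c d)$.*
2. *If $k=m^{4/5}$, the least $m$ with $\mathrm{err}_{\max}\le\epsilon$ is $\Theta((d^{c-1}/\log^c d)^{5/4})$.*
3. *If $k$ is a sufficiently large constant, the least $m$ with $\mathrm{err}_{\rm avg}\le\epsilon$ is $\exp(\Theta(d^{1-1/c}))$.*

**Remark 1.5.** Take $c$ even, $m=\widetilde O(M^2/d)=\widetilde O(d^{c-1})$ and $k=O(m^{4/5})$. Theorem 5.3 below gives $\mathrm{err}_{\rm avg}=1-o(1)$, which is asymptotically the error of the zero network. So for the squared loss, and with constants independent of $d$, the accuracy claim of [QSY23, Theorem 1.5] is incompatible with the sparsity on which its running time rests. The accuracy analysis there treats $b_0$ as a constant, whereas the sparsity analysis takes $b_0=\Theta(\sqrt{\log m})$.

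**Roadmap.** Section 2 explains the ideas, Section 3 collects background, and Section 4 discusses earlier work. Section 5 proves the lower bound. Section 6 proves the upper bounds and deduces the results above. Section 7 concludes, and the longer computations are in the appendix.

## 2 Technical Overview

The lower bound uses the fact that the top-degree part of a polynomial can be read from its $c$-th derivative at any one point. If the neurons were smooth, that derivative of the network would have rank $O(k)$, because silent neurons contribute nothing. Tensors of rank $O(k)$ have correlation $O(\sqrt{k/d^{c-1}})$ with a random tensor.

To control derivatives by the $L^2$ error, we must first smooth the network. Heat-kernel smoothing would make every neuron nonzero everywhere, and with unbounded weights these tails cannot be ignored. We instead average the *wave* operator, which has finite propagation speed. Smoothing at distance $1/\sqrt{d\Lambda}$ keeps all but $O(k)$ neurons exactly zero near a typical point. Each of the $c$ derivatives then costs a factor $\sqrt\Lambda$, which explains the exponent in Theorem 1.3.

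For the upper bound, we show that a positive mixture of exponentials $e^{\langle w,x\rangle}$ with $|w|^2\lesssim d\Lambda$ can be sampled by rarely firing neurons. The sampling cost is governed by the *mean* of the mixture. The exponential of a positive semidefinite quadratic form is such a mixture, and a finite difference recovers the form itself. A Gaussian mean-value identity reduces every degree to degree two. For a random target $P$ we reach larger widths by drawing directions with density proportional to $e^{\eta P(w)}$, where $\eta=\Theta(\sqrt d)$.

## 3 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(t)=\max\{0,t\}$. For functions, $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. The subexponential and subgaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The letter $C$ denotes constants depending only on $c$ and, where it appears, on an integer $J$. The dimension $d$ is large in terms of these. We set
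$$K:=d^{(c-1)/2}\Lambda^{-c/2},\qquad p_0:=k/m=e^{1-\Lambda}.$$

### 3.1 Spherical Harmonics

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, identified with homogeneous harmonic polynomials. Let $\Pi_j$ be the projection onto it, and let $\mathcal H_{\le j}=\bigoplus_{i\le j}\mathcal H_i$. The following facts are standard; see [DX13, Ver18].

**Fact 3.1.**

1. For a unit vector $w$, the variable $t=\sqrt d\langle w,x\rangle$ has a symmetric log-concave density and variance $1$. Also $\mathbb E e^{\rho t}\le e^{\rho^2/2}$, so $\Pr[t>\beta]\le e^{-\beta^2/2}$ for $\beta\ge0$.
2. The spaces $\mathcal H_j$ are irreducible, pairwise inequivalent representations of $O(d)$. On $\mathcal H_j$ the operator $-\Delta$ equals $\lambda_j=j(j+d-2)$. Also $\dim\mathcal H_c=\Theta(d^c)$.
3. If $q(x)=\langle S,x^{\otimes c}\rangle$ for a symmetric tensor $S$, then
$$\|\Pi_cq\|^2\le\frac{c!\,\|S\|_F^2}{d(d+2)\cdots(d+2c-2)},$$
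with equality when $q$ is harmonic.
4. Let $F$ be homogeneous of degree $a$, with restriction to the sphere in $\mathcal H_{\le j}$. Then $\mathbb E|\nabla F(x)|^2\le(a^2+\lambda_j)\|F\|^2$, and each partial derivative of $F$ restricts to an element of $\mathcal H_{\le j+1}$.

For item 4, split the gradient into its radial and tangential parts, and differentiate the terms $|x|^{a-i}Y(x)$ with $Y\in\mathcal H_i$.

### 3.2 The Wave Operator

**Fact 3.2 (Finite propagation speed, see [CGT82]).** If $f\in L^2(\mathbb S^{d-1})$ is supported in a closed set $A$, then $\cos(s\sqrt{-\Delta})f$ is supported within geodesic distance $|s|$ of $A$.

## 4 Related Work

**Sparse activation.** Training with large thresholds is studied in [SYZ21, ALS+22, QSY23, YJZ+23]. Sensitivity and Rademacher bounds for sparsely activated networks with bounded weights appear in [ADKM24, LSJ+26]. Awasthi et al. [ADKM24] also compute any function of $\log_2m$ Boolean variables with one activated neuron. Applied to blocks of coordinates, this handles degree $c$ on the cube with about $(d/\log m)^c$ activated neurons. Our count on the sphere is smaller by a factor $d$.

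The closest lower bounds we know concern mixtures of experts [BR25, Boi25]. In particular, [Boi25] shows that the identity map on Gaussian inputs needs $d/2$ active neurons, provided there are at most $e^{c'd}$ expert configurations for a small constant $c'$. That result allows general routers. Its proof finds a direction that the active neurons miss, so it cannot go beyond $d$ of them. Our bound is for half-space gates and reaches order $d^{c-1}$.

**Approximation in high dimension.** The width $d^{c-1}$ is known to be the threshold for linearized networks with random weights [GMMM21]. Counting sign patterns to bound approximation by ridge functions goes back at least to [Mai99]. The width $e^{\Theta(\sqrt d)}$ in Corollary 1.4(3) for $c=2$ is the scale at which intersections of half-spaces approximate a Gaussian ball [Naz03, DNS24].

We borrow several techniques: wave-operator smoothing [CGT82], Maurey's sampling argument as used in [Bar93], the Hubbard–Stratonovich identity, Richardson extrapolation, and a second-moment computation of the kind used for spiked tensors [MRZ15].

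## 5 Proof of the Lower Bound

We first isolate the property of the target that we need.

**Definition 5.1 (Flat harmonic).** Let $\mathcal R_n$ be the set of all $\Pi_cq$, where $q$ is a sum of $n$ products of $c$ linear forms. A unit-norm $P\in\mathcal H_c$ is *$C_0$-flat* if
$$|\langle P,q\rangle|\le C_0\sqrt{n/d^{c-1}}\,\|q\|\qquad\text{for all }n\ge1\text{ and }q\in\mathcal R_n.$$

**Lemma 5.2 (Random harmonics are flat).** *There is $C_0=C_0(c)$ such that a uniformly random unit-norm $P\in\mathcal H_c$ is $C_0$-flat with probability at least $1-e^{-d}$.*

The proof is in Section B.1. The goal of this section is the following theorem.

**Theorem 5.3 (Lower bound).** *There are constants $C,\gamma>0$, depending only on $c$, such that if*

- *$P$ is $C_0$-flat,*
- *$\Lambda\le d/64$,*

*then*

1. *$\mathrm{err}(P)\ge1-Ck\Lambda^c/d^{c-1}$,*
2. *$\mathrm{err}(P)\ge\mathcal E/C$, provided that $k\le\gamma d^{c-1}$.*

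### 5.1 Reading the Top Degree at a Point

For a smooth function $g$ on the sphere, let $\tilde g(x)=|x|^cg(x/|x|)$. For $z\in\mathbb S^{d-1}$, define
$$L_zg:=\Pi_c\Big[h\mapsto\tfrac1{c!}\langle\nabla^c\tilde g(z),h^{\otimes c}\rangle\Big]\in\mathcal H_c.$$
Below, $z$ is uniform on the sphere.

**Lemma 5.4.** *For smooth $g$ the following hold.*

1. *If $g\in\mathcal H_c$, then $L_zg=g$ for every $z$.*
2. *$\mathbb E_zL_zg=\Pi_cg$.*
3. *$\mathbb E_z\|L_zg\|^2\le C\sum_j(1+\lambda_j/d)^c\|\Pi_jg\|^2$.*
4. *If $z\notin\operatorname{supp}g$, then $L_zg=0$. If $g$ depends only on $\langle w,x\rangle$ for a unit vector $w\ne\pm z$, then $L_zg\in\mathcal R_{c+1}$.*

*Proof.* (1) Here $\tilde g$ is a homogeneous polynomial of degree $c$, so it equals its degree-$c$ Taylor term at every point.

The harmonic expansion of a smooth function converges with all derivatives. So in (2) and (3) we may assume that it is finite.

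(2) The map $g\mapsto\mathbb E_zL_zg$ commutes with $O(d)$. By Schur's lemma it vanishes on $\mathcal H_j$ for $j\ne c$. By (1) it is the identity on $\mathcal H_c$.

(3) The bilinear form $\mathbb E_z\langle L_zg,L_zg'\rangle$ is $O(d)$-invariant, so distinct spaces $\mathcal H_j$ are orthogonal for it. For $g\in\mathcal H_j$,
$$\mathbb E_z\|L_zg\|^2\le d^{-c}\,\mathbb E_z\|\nabla^c\tilde g(z)\|_F^2\le d^{-c}(c^2+\lambda_{j+c})^c\|g\|^2\le C(1+\lambda_j/d)^c\|g\|^2.$$
The first step is Fact 3.1(3). The second applies Fact 3.1(4) $c$ times. The third uses $\lambda_{j+c}\le C(d+\lambda_j)$.

(4) The first claim is immediate. For the second, near $z$ we can write $\tilde g(x)=\Phi(\langle w,x\rangle,|x|^2)$ with $\Phi$ smooth. At $x=z+h$, the two arguments change by $\langle w,h\rangle$ and $2\langle z,h\rangle+|h|^2$. So the degree-$c$ Taylor term has the form
$$\sum_{i=0}^c\alpha_i\langle w,h\rangle^i\langle z,h\rangle^{c-i}+|h|^2q(h),\qquad\deg q\le c-2.$$
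The projection $\Pi_c$ removes the last term. ∎

### 5.2 Smoothing While Keeping Neurons Silent

**Lemma 5.5 (Growth of caps).** *Let $1\le\Lambda\le d/64$ and $0<\tau\le1/\sqrt{d\Lambda}$. The $\tau$-neighborhood of a spherical cap of measure $p$ has measure at most $e^5p+e^{-\Lambda}$.*

*Proof.* Let $V(\varphi)$ be the measure of a cap of angular radius $\varphi$, so that $V'(\varphi)\propto\sin^{d-2}\varphi$. Define $\varphi_0$ by $\cos\varphi_0=4\sqrt{\Lambda/d}\le1/2$. Then $\cos(\varphi_0+\tau)\ge3\sqrt{\Lambda/d}$, and Fact 3.1(1) gives $V(\varphi_0+\tau)\le e^{-\Lambda}$.

For $\varphi_0\le\varphi\le\pi-\tau$, the bound $(\ln\sin)'\le\cot\varphi_0$ gives
$$V'(\varphi+\tau)\le e^{d\tau\cot\varphi_0}V'(\varphi)\le e^5V'(\varphi).$$
Integrating yields $V(\min\{\varphi+\tau,\pi\})\le V(\varphi_0+\tau)+e^5V(\varphi)$ for every $\varphi\in[0,\pi]$. ∎

*Proof of Theorem 5.3.* Fix a smooth even probability density $\psi$ supported in $[-1,1]$. Set
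$$\tau=\frac1{\sqrt{2cd\Lambda}},\qquad \mathsf S=\int\psi(s)\cos(s\tau\sqrt{-\Delta})\,ds.$$
On $\mathcal H_j$, the operator $\mathsf S$ is multiplication by $\chi(\tau\sqrt{\lambda_j})$, where $\chi(\xi)=\int\psi(s)\cos(s\xi)\,ds$ is a Schwartz function. Hence $\mathsf S$ maps $L^2$ to smooth functions. Since $\tau^2\lambda_c\le1$, the multiplier $\mu$ on $\mathcal H_c$ lies in $[1/2,1]$.

We have $\sup_\xi(1+2c\Lambda\xi^2)^c\chi(\xi)^2\le C\Lambda^c$. So Lemma 5.4(3) gives
$$\mathbb E_z\|L_z\mathsf Sh\|^2\le C\Lambda^c\|h\|^2\qquad\text{for all }h\in L^2.\tag{1}$$

Let $f\in\mathcal F(m,k)$ have nonzero neurons $f_r$. Each $f_r$ is supported on a cap. Since $\mathsf S$ commutes with rotations, $\mathsf Sf_r$ depends only on $\langle w_r,x\rangle$. By Fact 3.2, it is supported in the closed $\tau$-neighborhood of that cap.

Let $n(z)$ be the number of these neighborhoods that contain $z$. Lemma 5.5 gives
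$$\mathbb E_zn(z)\le e^5k+me^{-\Lambda}\le Ck.$$
By Lemma 5.4(4), for all but finitely many $z$ we have $L_z\mathsf Sf\in\mathcal R_{(c+1)n(z)}$, where $\mathcal R_0=\{0\}$. Therefore
$$\begin{aligned}\mu|\langle P,f\rangle|&=|\mathbb E_z\langle P,L_z\mathsf Sf\rangle|\\&\le Cd^{-(c-1)/2}\,\mathbb E_z\big[\sqrt{n(z)}\,\|L_z\mathsf Sf\|\big]\\&\le C\sqrt{k/d^{c-1}}\,\big(\mathbb E_z\|L_z\mathsf Sf\|^2\big)^{1/2}.\end{aligned}\tag{2}$$
The three steps use Lemma 5.4(2), flatness, and Cauchy–Schwarz.

By (1) and (2), $\langle P,f\rangle^2\le Ck\Lambda^cd^{1-c}\|f\|^2$. For $f\ne0$ we have $\|f-P\|^2\ge1-\langle P,f\rangle^2/\|f\|^2$. This proves part 1.

For part 2, let $e_f=\|f-P\|$. Lemma 5.4(1) gives $L_z\mathsf Sf=\mu P+L_z\mathsf S(f-P)$. Apply (1) to $f-P$ and substitute into (2):
$$1-e_f\le\langle P,f\rangle\le C_1\sqrt{k/d^{c-1}}\,(1+\Lambda^{c/2}e_f).$$
Choose $\gamma=(4C_1)^{-2}$. If $k\le\gamma d^{c-1}$, then either $e_f\ge1/2$ or $C_1\sqrt{k\Lambda^c/d^{c-1}}\,e_f\ge1/4$. In both cases $e_f^2\ge\mathcal E/C$. ∎

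**Remark 5.6.** The proof uses only that each neuron is a square-integrable function of $\langle w_r,x\rangle$ that vanishes outside its cap. So Theorem 5.3 also allows thresholds of either sign and a different activation function for each neuron.

## 6 Proof of the Upper Bound

### 6.1 From Exponentials to Sparse Networks

We combine the limits on width and activity into one cost.

**Definition 6.1 (Cost).** An *atom* is a function $\phi(x)=a\,\sigma(\langle w,x\rangle-\beta)$ with $\beta\ge0$. Its *price* is $\|\phi\|\sqrt{p(\phi)+p_0}$, where $p(\phi)=\Pr[\phi(x)\ne0]$. The functional $\mathrm{cost}(\cdot)$ is the gauge of the closed convex hull, in $L^2$, of the atoms of price at most $1$.

The cost is convex, absolutely homogeneous and lower semicontinuous. So the cost of an $L^2$-valued integral is at most the integral of the costs.

**Lemma 6.2 (Sampling).** *For all $P,F\in L^2$,*
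$$\mathrm{err}(P)\le2\|P-F\|^2+18\,\mathrm{cost}(F)^2/k.$$

*Proof.* By approximation, it suffices to treat a finite sum $F=\sum_i\phi_i$ of nonzero atoms with total price $B$. Write $p_i=p(\phi_i)$. Let $X_i$ be independent Poisson variables with means
$$n_i=\frac{k\,\|\phi_i\|}{3B\sqrt{p_i+p_0}},$$
and put $f=\sum_i(X_i/n_i)\phi_i$. Then
$$\mathbb E\|f-F\|^2=\sum_i\frac{\|\phi_i\|^2}{n_i}=\frac{3B^2}k,\qquad\mathbb E\sum_iX_i(p_i+p_0)=\frac k3.$$
By Markov's inequality, some outcome has both $\|f-F\|^2\le9B^2/k$ and $\sum_iX_i(p_i+p_0)\le k$. The second inequality bounds the activity of $f$ by $k$ and its width by $k/p_0=m$.

Finally, an atom with $\beta>0$ can be rescaled to have threshold $b_0$. An atom with $\beta=0$ is an $L^2$ limit of such atoms with smaller firing probability. ∎

**Lemma 6.3 (Exponentials).** *Unit-norm elements of $\mathcal H_0$ and $\mathcal H_1$ have cost $O(1)$. For every $w\in\mathbb R^d$,*
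$$\mathrm{cost}(e^{\langle w,\cdot\rangle})\le C\big(\mathbb E_xe^{\langle w,x\rangle}+\sqrt{p_0}\,e^{2|w|^2/d}\big).$$

*Proof.* Let $t$ be as in Fact 3.1(1), and let $\phi=\sigma(\pm t-\beta)$ be nonzero with $\beta\ge0$. Conditioned on being positive, $\phi$ has a log-concave density. So Lemma A.1 gives $\|\phi\|\sqrt{p(\phi)}\le\sqrt2\,\mathbb E\phi$. Integrating the tail bound gives $\|\phi\|^2\le2e^{-\beta^2/2}$. The price of $\phi$ is thus at most
$$\sqrt2\,\mathbb E\phi+\sqrt{2p_0}\,e^{-\beta^2/4}.\tag{3}$$

In particular, $t=\sigma(t)-\sigma(-t)$ has cost $O(1)$. Averaging $\sigma(t)$ over the direction gives the constant function $\mathbb E\sigma(t)\ge2^{-3/2}$, so the function $1$ also has cost $O(1)$.

Now write $\langle w,x\rangle=\rho t$ with $\rho=|w|/\sqrt d$. Taylor's formula gives
$$e^{\rho t}=1+\rho t+\rho^2\int_0^\infty\big(e^{\rho\beta}\sigma(t-\beta)+e^{-\rho\beta}\sigma(-t-\beta)\big)\,d\beta.$$
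The affine part costs $O(1+\rho)$, and $\mathbb Ee^{\rho t}\ge1+\rho^2/2$. In the integral, the first term of (3) contributes $\sqrt2(\mathbb Ee^{\rho t}-1)$. The second term contributes at most
$$C\sqrt{p_0}\,\rho^2\int_0^\infty e^{\rho\beta-\beta^2/4}\,d\beta\le C\sqrt{p_0}\,e^{2\rho^2}.\qquad∎$$

### 6.2 From Polynomials to Exponentials

The next two lemmas are proved in Sections B.2 and B.3. In both, $J\ge1$ is any fixed integer.

**Lemma 6.4 (Every polynomial).** *Suppose that*

- *$P$ has degree at most $c$ and $\|P\|\le1$,*
- *$\Lambda\le\sqrt d$.*

*Then there is $F$ with $\mathrm{cost}(F)\le CK$ and $\|F-P\|^2\le CK^2(\Lambda^2/d)^{J+1}$.*

**Lemma 6.5 (Random polynomial).** *Suppose that*

- *$c\ge3$, and $P$ is an isotropic centered Gaussian element of $\mathcal H_c$ with $\mathbb E\|P\|^2=1$,*
- *$\Lambda\le d^{1-1/c}$.*

*Then there is $F=F_P$ with $\mathbb E\,\mathrm{cost}(F)^2\le CK^2$ and $\mathbb E\|F-P\|^2\le CK^2(K^{-2}+d^{-1/2})^{J+1}$.*

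### 6.3 Putting the Bounds Together

*Proof of Theorem 1.3.* Lemma 5.2 and Theorem 5.3(2) give $\mathrm{err}_{\max}\ge\mathrm{err}_{\rm avg}\ge\mathcal E/C$. The zero network gives $\mathrm{err}_{\max}\le1$.

The error is homogeneous of degree two in $P$, and the norm of an isotropic Gaussian is independent of its direction. So $\mathrm{err}_{\rm avg}=\mathbb E\,\mathrm{err}(P)$ for the Gaussian $P$ of Lemma 6.5. Lemma 6.2 now yields
$$\mathrm{err}_{\max}\le CK^2\big(1/k+(\Lambda^2/d)^{J+1}\big)\qquad\text{if }\Lambda\le\sqrt d,\tag{4}$$
$$\mathrm{err}_{\rm avg}\le CK^2\big(1/k+(K^{-2}+d^{-1/2})^{J+1}\big)\qquad\text{if }c\ge3,\ \Lambda\le d^{1-1/c}.\tag{5}$$
In the two ranges of the theorem we have $\Lambda^2/d\le d^{-2\delta}$ and $K^{-2}\le d^{-c\delta}$, respectively. For large $J=J(c,\delta)$, the last term in each bracket is at most $d^{1-c}\le C/k$. Both bounds are then $O(K^2/k)$, as required. For $c=2$ the two ranges coincide, and (4) suffices. ∎

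*Proof of Corollary 1.4.* By Lemma 5.2 and Theorem 5.3(1), error at most $\epsilon$ forces either $k\Lambda^c=\Omega(d^{c-1})$ or $\Lambda>d/64$. This gives all three lower bounds.

For the upper bounds in items 1 and 2, take $k=C'd^{c-1}/\log^cd$ with a large constant $C'$. Then $\Lambda=\Theta(\log d)$, and Theorem 1.3 applies.

For item 3, choose $\Lambda=(d^{c-1}/\sqrt k)^{1/c}$, so that $K^2=\sqrt k$. Apply (4) if $c=2$ and (5) if $c\ge3$, with $J=1$. For $d\ge k$ this gives $\mathrm{err}_{\rm avg}\le C/\sqrt k$. ∎

## 7 Conclusion

For polynomials of degree $c$ on the sphere, $k$ activated neurons out of $m$ approximate, at constant accuracy, as well as $k\log^c(em/k)$ neurons of a dense network.

Our upper bounds show that such networks exist, with activity measured on average. We do not show that SGD finds them, or that their activated neurons can be identified quickly. Two ranges also remain open: the worst case for $c\ge3$ when $\Lambda\ge d^{1/2-o(1)}$, and the exact error when $k\gg d^{c-1}$.

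# Appendix

**Roadmap.** Section A states the tools we cite. Section B proves Lemmas 5.2, 6.4 and 6.5.

## A Probabilistic Tools

**Lemma A.1 (Log-concave moments).** *A nonnegative random variable $Z$ with a log-concave density satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$.*

**Lemma A.2 (Sign patterns [War68, GJ95]).** *For $N\ge D$, any $N$ real polynomials of degree at most $c$ in $D$ variables realize at most $(8ecN/D)^D$ sign patterns in $\{-,0,+\}^N$.*

**Lemma A.3 (Packing [Hau95]).** *Fix a probability measure and a class of sets of VC dimension $V$. For $0<\alpha\le1$, a subfamily whose pairwise symmetric differences have measure greater than $\alpha$ has at most $e(V+1)(2e/\alpha)^V$ members.*

**Lemma A.4 (Gaussian suprema, see [Ver18]).** *Let $G$ be a standard Gaussian vector, and let $T$ be a set of unit vectors with covering numbers $N(\alpha)$. Then $\sup_{q\in T}\langle G,q\rangle$ has mean $O(\int_0^2\sqrt{\ln N(\alpha)}\,d\alpha)$. It exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.*

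**Lemma A.5 (Quadratic forms).** *If $\xi$ is uniform on $\mathbb S^{n-1}$ and $B$ is symmetric with $\|B\|_F\le1$, then $\|n\xi^\top B\xi-\operatorname{tr}B\|_{\psi_1}=O(1)$.*

The last variable equals $\mathbb E[g^\top B_0g\mid g/|g|=\xi]$, where $g$ is standard Gaussian and $B_0$ is the traceless part of $B$. So Lemma A.5 follows from the Hanson–Wright inequality [Ver18] and Jensen's inequality.

## B Missing Proofs

### B.1 Proof of Lemma 5.2

The set $\mathcal R_n$ is the image of a polynomial map of degree $c$ in $D=cnd$ variables. Consider the half-spaces $\{G\in\mathcal H_c:\langle G,q\rangle>0\}$ for $q\in\mathcal R_n$. If they shatter $N\ge D$ points, then Lemma A.2 gives $2^N\le(8ecN/D)^D$. So their VC dimension is at most $Cnd$.

Let $G$ be standard Gaussian in $\mathcal H_c$. For unit vectors $q,q'$, the corresponding half-spaces disagree on $G$ with probability $\angle(q,q')/\pi\ge\|q-q'\|/\pi$. By Lemma A.3, the unit vectors of $\mathcal R_n$ have covering numbers $N(\alpha)\le(C/\alpha)^{Cnd}$.

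Since $\mathcal R_n$ is a symmetric cone, Lemma A.4 gives
$$|\langle G,q\rangle|\le C\sqrt{nd}\,\|q\|\qquad\text{for all }q\in\mathcal R_n,$$
except with probability $e^{-2nd}$. Also $\|G\|^2\ge\frac14\dim\mathcal H_c\ge d^c/C$, except with probability $e^{-\Omega(d^c)}$. Take a union bound over $n\ge1$ and set $P=G/\|G\|$. ∎

### B.2 Proof of Lemma 6.4

By Vandermonde's determinant, there are reals $\omega_0,\dots,\omega_J$ with
$$\sum_{l=0}^J\omega_l\,l^n=\mathbf 1[n=1]\qquad\text{for }0\le n\le J.\tag{6}$$
Then $\Psi(y)=\sum_l\omega_le^{ly}$ satisfies $|\Psi(y)-y|\le C|y|^{J+1}e^{J|y|}$.

We treat each harmonic component of $P$ separately. Since $K\ge1$, Lemma 6.3 handles degrees $0$ and $1$. So let $P\in\mathcal H_j$ with $2\le j\le c$ and $\|P\|\le1$. For a small constant $\theta=\theta(c,J)>0$, set
$$b^2=\theta\Lambda,\qquad s=b^2/\sqrt d\le\theta.$$

**Step 1: reduction to quadratic forms.** Let $H=\nabla^2P$. Let $\mathbb E^*$ denote expectation when $x$ is uniform and $u=bx+g$, with $g\sim\mathcal N(0,I_d)$ independent of $x$. The entries of $H$ are harmonic. The mean-value property and Euler's identity therefore give
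$$\mathbb E^*[x^\top H(u)x\mid x]=x^\top H(bx)x=j(j-1)b^{j-2}P(x).\tag{7}$$

Write $\hat u=u/|u|$ and
$$N(u)=\|H(u)\|_F+\sqrt d\,|H(u)\hat u|.$$
Let $A_+$ and $A_-$ be the positive and negative parts of $H(u)/N(u)$, taken to be zero if $N(u)=0$. They are positive semidefinite and depend only on $\hat u$. Since $H$ is traceless, they satisfy
$$\|A_\pm\|_F\le1,\qquad|A_\pm\hat u|\le d^{-1/2},\qquad\operatorname{tr}A_+=\operatorname{tr}A_-\le\sqrt d.$$

Put $q_\pm=d\,x^\top A_\pm x-\operatorname{tr}A_\pm$ and $\alpha=1/(j(j-1)b^j\sqrt d)$. Then (7) reads
$$P(x)=\alpha\,\mathbb E^*[N(u)(sq_+-sq_-)\mid x].$$
We define
$$F(x)=\alpha\,\mathbb E^*\big[N(u)\big(\Psi(sq_+)-\Psi(sq_-)\big)\mid x\big].$$
Note that $\alpha d^{j/2}\le Cd^{(j-1)/2}\Lambda^{-j/2}\le CK$.

**Step 2: moments.** We claim that, conditionally on $\hat u$, the norms $\|q_\pm\|_{\psi_1}$ are bounded by an absolute constant.

Write $x=r\hat u+\sqrt{1-r^2}\,\xi$ with $\xi\perp u$. The joint law of $(x,u)$ is rotation invariant. Hence $\hat u$ is uniform and independent of $(|u|,r)$. Moreover, given $(u,r)$, the vector $\xi$ is uniform on the unit sphere of $u^\perp$. For $A=A_\pm$,
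$$q_\pm=dr^2\,\hat u^\top A\hat u+2dr\sqrt{1-r^2}\,\langle A\hat u,\xi\rangle+(1-r^2)(d\,\xi^\top A\xi-\operatorname{tr}A)-r^2\operatorname{tr}A.$$

- The second term has bounded $\psi_2$ norm, because $|A\hat u|\le d^{-1/2}$.
- The third has bounded $\psi_1$ norm. This follows from Lemma A.5 applied to the compression of $A$ to $u^\perp$, whose trace is within $1$ of $\operatorname{tr}A\le\sqrt d$.
- The first and fourth are at most $\sqrt d\,r^2$ in absolute value.

If $|u|\ge\sqrt d/2$, then
$$\sqrt d\,r^2\le4(b+\langle g,x\rangle)^2/\sqrt d\le8+8\langle g,x\rangle^2.$$
The event $|u|<\sqrt d/2$ has probability $e^{-\Omega(d)}$, and on it $\sqrt d\,r^2\le\sqrt d$. So $\sqrt d\,r^2$ has bounded $\psi_1$ norm, which proves the claim.

Next, $N(u)=|u|^{j-2}N(\hat u)$ and $H(\hat u)\hat u=(j-1)\nabla P(\hat u)$. Fact 3.1(4) gives $\mathbb E|\nabla P(\hat u)|^2\le Cd$ and $\mathbb E\|H(\hat u)\|_F^2\le Cd^2$. Thus $\mathbb EN(\hat u)^2\le Cd^2$. Also $\mathbb E^*|u|^{4(j-2)}\le Cd^{2(j-2)}$. Applying Cauchy–Schwarz conditionally on $\hat u$ gives, for small $\theta$,
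$$\mathbb E^*\big[N(u)^2(1+|q_\pm|)^{2J+2}e^{2Js|q_\pm|}\big]\le Cd^j.\tag{8}$$

**Step 3: error.** By Jensen's inequality, the bound on $\Psi(y)-y$, and (8),
$$\|F-P\|^2\le C\alpha^2d^js^{2J+2}\le CK^2(\Lambda^2/d)^{J+1}.$$

**Step 4: cost.** The function $F/\alpha$ is a linear combination, with coefficients $\pm\omega_l$, of the functions
$$G(x)=\mathbb E^*[N(u)e^{lsq_\pm}\mid x].$$
Now draw $u\sim\mathcal N(0,I_d)$, and then $v\sim\mathcal N(0,2lsdA_\pm)$. A change of Gaussian mean and the identity $\mathbb E_ve^{\langle v,x\rangle}=e^{lsd\,x^\top A_\pm x}$ give
$$G(x)=\mathbb E_{u,v}\Big[N(u)\,e^{-b^2/2-ls\operatorname{tr}A_\pm}\,e^{\langle bu+v,x\rangle}\Big].$$
This is a positive mixture of exponentials. Lemma 6.3 therefore yields
$$\mathrm{cost}(G)\le C\,\mathbb E_xG(x)+C\sqrt{p_0}\;\mathbb E_{u,v}\big[N(u)\,e^{4b^2|u|^2/d}\,e^{4|v|^2/d}\big].$$
The first term is at most $Cd^{j/2}$ by (8).

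For the second term, recall that a centered Gaussian vector $y$ with covariance $\Sigma\preceq I/4$ satisfies $\mathbb Ee^{|y|^2}\le e^{2\operatorname{tr}\Sigma}$. For small $\theta$, this gives
$$\mathbb E_ve^{4|v|^2/d}\le e^{16Js\sqrt d}=e^{16Jb^2},\qquad\mathbb E_ue^{8b^2|u|^2/d}\le e^{16b^2}.$$
Also $\mathbb E_uN(u)^2\le Cd^j$, as in Step 2. By Cauchy–Schwarz, the second term is at most
$$Cd^{j/2}e^{-\Lambda/2+(16J+8)\theta\Lambda},$$
which is at most $Cd^{j/2}$ for small $\theta$. Hence $\mathrm{cost}(F)\le C\alpha d^{j/2}\le CK$. ∎

### B.3 Proof of Lemma 6.5

By the addition theorem, $\mathbb E[P(w)P(w')]=Q(\langle w,w'\rangle)$, where $Q$ is the Gegenbauer polynomial of degree $c$ with $Q(1)=1$. Laplace's formula states that $Q(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi_1)^c$, with $\xi$ uniform on $\mathbb S^{d-2}$. It implies
$$|Q(t)|\le C(|t|^c+d^{-c/2}).\tag{9}$$

For a small constant $\theta=\theta(c,J)\le1/4$, set
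$$b^2=\theta\Lambda,\qquad\kappa=b\sqrt d,\qquad\eta^2=\theta d.$$
Let $\nu_x$ be the probability measure on the sphere with density $e^{\kappa\langle w,x\rangle}/Z$. The normalizer $Z\ge1$ does not depend on $x$.

**Step 1: construction.** By the Funk–Hecke formula,
$$\mathbb E_{w\sim\nu_x}P(w)=\mu P(x),\qquad\mu=\frac{I_{d/2-1+c}(\kappa)}{I_{d/2-1}(\kappa)},$$
where $I_a$ is the modified Bessel function. The relations $I_{a-1}-I_{a+1}=(2a/\kappa)I_a$ and $I_{a+1}\le I_a$ give $I_a/I_{a-1}\ge\kappa/(2a+\kappa)$. Since $\kappa\le d$, we obtain $\mu\ge(\kappa/(3d))^c$. Hence $1/(\eta\mu)\le CK$.

With the weights from (6), define
$$W(w)=\sum_{l=0}^J\omega_l\,e^{l\eta P(w)-l^2\eta^2/2},\qquad F(x)=\frac1{\eta\mu}\,\mathbb E_{w\sim\nu_x}W(w).$$

**Step 2: overlaps.** Let $w,w'$ be independent draws from $\nu_x$, and put $\zeta=\eta^2Q(\langle w,w'\rangle)$. We claim that
$$\mathbb Ee^{2J^2|\zeta|}\le C,\qquad\mathbb E|\zeta|^{2J+2}\le C(K^{-2}+d^{-1/2})^{2J+2}.\tag{10}$$
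The argument below also applies with $b=0$, that is, to uniform $w$ and $w'$.

Write $w=rx+\sqrt{1-r^2}\,\xi$, where $\xi$ is uniform on the unit sphere of $x^\perp$. Let $X=\max\{0,dr^2-4b^2\}$. Cauchy–Schwarz and Fact 3.1(1) give
$$\Pr[X>y]\le e^{b^2}\big(2e^{-(4b^2+y)/2}\big)^{1/2}=\sqrt2\,e^{-y/4}.$$
Since $X\le d$, we have $r^2\le4b^2/d+\sqrt{X/d}$. Define $r',\xi',X'$ in the same way for $w'$. Then
$$|\langle w,w'\rangle|\le\frac{4b^2}d+\frac Y{\sqrt d},\qquad Y:=\frac{\sqrt X+\sqrt{X'}}2+\sqrt d\,|\langle\xi,\xi'\rangle|.$$
Here $\|Y\|_{\psi_2}=O(1)$ and $Y\le2\sqrt d$. Using (9), $d(b^2/d)^c\le K^{-2}$ and $K\ge1$, we get
$$|\zeta|\le C_1\theta\big(K^{-2}+d^{1-c/2}(1+Y^c)\big)\le C_2\theta(1+Y^2),$$
where $C_1$ and $C_2$ depend only on $c$. For small $\theta$, the right-hand bound gives the first claim in (10). The middle bound gives the second claim, because $c\ge3$.

**Step 3: error.** Fix $w$ and $w'$. Gaussian integration over $P$ and (6) give
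$$\mathbb E_P[W(w)W(w')]=\sum_{l,l'}\omega_l\omega_{l'}e^{ll'\zeta},\qquad\mathbb E_P[W(w)\,\eta P(w')]=\zeta.$$
Expanding the exponentials and using (6) again,
$$\mathbb E_P\big[(W-\eta P)(w)\,(W-\eta P)(w')\big]=\sum_{n>J}\Big(\sum_l\omega_l\,l^n\Big)^2\frac{\zeta^n}{n!}\le C|\zeta|^{J+1}e^{J^2|\zeta|}.$$
We have $F(x)-P(x)=(\eta\mu)^{-1}\mathbb E_{\nu_x}[W-\eta P]$. Average the last display over $w,w'\sim\nu_x$ and over $x$. Cauchy–Schwarz and (10) then give
$$\mathbb E_P\|F-P\|^2\le CK^2(K^{-2}+d^{-1/2})^{J+1}.$$

**Step 4: cost.** By Lemma 6.3, for each unit vector $w$ the function $x\mapsto e^{\kappa\langle w,x\rangle}/Z$ has cost at most $C(1+\sqrt{p_0}\,e^{2b^2})\le C$. So $\mathrm{cost}(F)\le CK\,\mathbb E_w|W(w)|$, with $w$ uniform. Finally,
$$\mathbb E_P\big(\mathbb E_w|W(w)|\big)^2\le\sum_{l,l'}|\omega_l\omega_{l'}|\;\mathbb E_{w,w'}e^{ll'\zeta}\le C,$$
by (10) for uniform $w$ and $w'$. Hence $\mathbb E\,\mathrm{cost}(F)^2\le CK^2$. ∎
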